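# Duplication and Locality: A Dichotomy for Non-Trivial Edge-Checkable Problems on Oriented Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

When the size $n$ of a network is unknown, a rational agent can pose as several agents. Afek, Rafaeli and Sulamy asked what separates the problems that have an equilibrium despite such duplication from those that need a-priori bounds on $n$. We answer this for edge-checkable problems on synchronous oriented rings, where each agent prefers one output value, drawn independently from a known rational distribution of full support.

Suppose the problem has no constant solution. Then a single algorithm is an equilibrium for all large solvable $n$ if and only if the problem can be solved in $O(\log^* n)$ rounds in the LOCAL model. The same holds for problems with a constant solution if agents are indifferent with any positive probability. The equilibria are exact, never fail, and use neither payments nor cryptography.

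For every edge-checkable problem of higher complexity there is a constant $C$ such that no algorithm is an equilibrium throughout a range $[\alpha,C\alpha]$. If its constraint graph is strongly connected and $\alpha$ is large, the range $[\alpha,2\alpha-3]$ is achievable. Two examples show that neither "large $n$" nor "edge-checkable" can be dropped from the dichotomy.

## 1 Introduction

Obedient processors can count themselves. Rational agents cannot trust such a count, since any one of them may simulate a whole segment of the network. Afek, Rafaeli and Sulamy [4] studied this deviation, called *duplication*, one problem at a time. Knowledge Sharing and Leader Election need a-priori bounds on $n$, while Orientation and Ring Partition need none. They asked for a characteristic that separates the two kinds of problems, and whether the second kind has any less restricted members.

We give such a characteristic on oriented rings, for problems defined by a finite list of the pairs of values that consecutive agents may output. These *edge-checkable* problems are the standard normal form of locally checkable problems without inputs [7, 13]. They include vertex coloring and edge coloring, and the usual encodings of maximal matching and maximal independent set. Each is either *local*, with complexity $O(\log^* n)$, or *global*, with complexity $\Theta(n)$ [6].

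This division concerns running time and obedient processors, whereas an equilibrium may run for as long as it likes. We show that it nevertheless decides whether rational agents need an upper bound on $n$. Table 1 gives the results.

| Edge-checkable problem | No upper bound on $n$ | Range $\alpha\le n\le\beta$ |
|---|---|---|
| Local, with no constant solution or with indifferent agents | ✓ for $n\ge\alpha_0$ | ✓ for $\alpha\ge\alpha_0$ and every $\beta$ |
| Global | × | × for $\beta\ge C\alpha$ |
| Global, with a strongly connected constraint graph | × | ✓ for $\alpha\ge\alpha_0$ and $\beta\le2\alpha-3$ |

*Table 1: Existence of one algorithm that is an equilibrium for every solvable size in the range. Rings are oriented and preferences are independent. The constants $\alpha_0$ and $C$ depend on the problem and on the distribution of preferences.*

The impossibility follows from a correlation inequality. A large ring can be cut at two agents into two smaller rings, and equilibrium in those rings limits the probability that both agents get their preference. A global problem forces the satisfied agents into one residue class, which violates this limit.

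The algorithm makes no attempt to detect duplication. Agents choose in clockwise order, and an agent's choice is almost forgotten by the time it has travelled around the ring. This leaves a cheater an exponentially small advantage. To remove it, we tax size. We construct choice rules with a parameter $\tau$ such that every agent with something at stake gains linearly in $\tau$, and the algorithm uses $\tau\approx1/N$ when the ring appears to have $N$ agents. A single duplicate then costs more than it can earn. The main difficulty is to move the utilities of all preferences in the same direction, although helping one agent usually hurts another.

### 1.1 Related Work

The model originates with Abraham, Dolev and Halpern [1] and Afek et al. [2]. We use the Wake-Up step of [2], and we elect a leader by summing simultaneously sent random numbers as in [1]. Duplication is Douceur's Sybil attack [10].

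The closest work is [4], its full version [3], and the study of limited id spaces in [5]. All three treat individual problems. Coloring with unknown $n$ is stated to be impossible in [4], by an argument on rings, and is listed as open in [3]. Our theorem includes coloring with at least three colors, so that argument cannot apply to large rings with independent preferences.

Locally checkable problems with selfish agents are studied in [8, 12, 16], with different utilities or with payments, and without duplication. The complexity classification that we use is due to Brandt et al. [6]. Chang, Studený and Suomela [7] relate it to synchronizing words.

Several tools are borrowed. Lemma 3.1 is the parallel repetition argument for interactive proofs [11], and a classical counterpart of Kitaev's coin-flipping bound. Closing the ring with coalescing random maps is coupling from the past [15]. Overriding a small gain by a small strict incentive appears in [14]. The schedule in Theorem 5.4 follows an idea from non-malleable cryptography [9].

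## 2 Model

The network is an oriented ring of $n\ge3$ agents, where agent $i+1$ is the clockwise successor of agent $i$. Agents have distinct natural ids, private randomness and unlimited computational power. They start together and exchange finite messages in synchronous rounds. A message can depend only on what its sender received in earlier rounds. Each agent outputs once, and may *abort* by outputting $\bot$.

### 2.1 Edge-Checkable Problems

A problem is a finite directed graph $H$, the *constraint graph*, on a set $\Sigma$ of values. We assume that $H$ has a cycle, possibly a loop. An output vector is *legal* if $o_i\to o_{i+1}$ is an arc for every $i$. Aborting or failing to halt makes the output illegal. A size $n$ is *solvable* if $H$ has a closed walk of length $n$. Constant solutions correspond to loops.

A value is *flexible* if the lengths of the closed walks through it have greatest common divisor 1. The problem is *local* if it has a flexible value, and *global* otherwise. On oriented rings, local problems have LOCAL complexity $O(\log^*n)$ and global problems have complexity $\Theta(n)$. Which case holds is decidable in polynomial time [6, 7].

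### 2.2 Equilibrium

Each agent $a$ has a private preference $p_a\in\Sigma\cup\{*\}$, where $*$ denotes indifference. Preferences are drawn independently from a known distribution $\rho$ with rational probabilities, and $\rho(x)>0$ for all $x\in\Sigma$. We allow $\rho(*)=0$, so the uniform prior of [4] is included. The utility of $a$ is 1 if the output is legal and $p_a\in\{o_a,*\}$. Otherwise it is 0. This satisfies Solution Preference.

A *cheater* may send arbitrary messages and produce any output, while all other agents are *honest*. In particular, it may simulate any number of agents and choose that number adaptively. Legality is always judged on the actual ring.

**Definition 2.1.** Let $3\le\alpha\le\beta\le\infty$. An algorithm is an *$\varepsilon$-equilibrium with $(\alpha,\beta)$-knowledge* if the following hold for every solvable $n\in[\alpha,\beta]$ and every assignment of ids.

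1. If all agents are honest, the output is legal with probability 1.
2. No agent, whatever its preference, can raise its expected utility by more than $\varepsilon$ by cheating.

Expectations are over random choices and the other agents' preferences. An *equilibrium* is a $0$-equilibrium.

Thus one algorithm must serve every belief about $n$ within the range. For finite ranges this is stronger than the notion in [4], which averages over a uniform $n$. As in [4], the equilibrium is Bayes–Nash and need not be sequential.

## 3 Impossibility for Global Problems

Let $A$ be a set of honest agents, and let $E_A$ be the event that they all halt with outputs in some given set. Write $\mathrm{val}(A)$ for the supremum of $\Pr[E_A]$ over all strategies for the other ends of the links of $A$. The *data* of an agent are its id, preference and random choices.

**Lemma 3.1.** Let $A$ and $B$ be disjoint sets of honest agents with no link between them. If the data of $A$, of $B$ and of the remaining agents are independent, then
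$$\Pr[E_A\wedge E_B]\le\mathrm{val}(A)\,\mathrm{val}(B).$$

*Proof.* Let $x_t$ be the transcript of the first $t$ rounds on the links between $A$ and the other agents. Let $f(x_t)$ be the supremum of $\Pr[E_A\mid x_t]$ over all continuation strategies. Define $y_t$ and $g(y_t)$ in the same way for $B$.

Fixing $(x_t,y_t)$ imposes separate conditions on the data of the three groups. The groups therefore remain independent. The conditional law of the data of $A$ depends only on $x_t$, and that of $B$ only on $y_t$.

Whatever the remaining agents send in round $t+1$, the variables $f(x_{t+1})$ and $g(y_{t+1})$ are thus conditionally independent, with means at most $f(x_t)$ and $g(y_t)$. By induction,
$$\mathbb E[f(x_t)g(y_t)]\le\mathrm{val}(A)\,\mathrm{val}(B).$$
Given the transcripts, the probability that both events have occurred by round $t$ is at most $f(x_t)g(y_t)$. Let $t\to\infty$. ∎

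Fix an $\varepsilon$-equilibrium with $(\alpha,\beta)$-knowledge, where $\varepsilon>0$ and $\beta$ is finite. Draw distinct ids uniformly from $\{1,\dots,L\}$, with $L\ge\beta^2/\varepsilon$. Let $U_n(p)$ be the probability that an agent preferring $p$ outputs $p$ in an honest ring of size $n$. By symmetry, this does not depend on the agent. Put $U_n(p)=0$ if $n$ is not solvable.

**Lemma 3.2.** Let $N\le\beta$ be solvable and let $\alpha\le j\le N-\alpha$. In an honest ring of size $N$, for any fixed preferences of agents $j$ and $N$,
$$\Pr[o_j=o_N=p]\le U_j(p)\,U_{N-j}(p)+5\varepsilon .$$

*Proof.* Draw the ids independently instead. This changes any probability by at most $\varepsilon$.

Let $A=\{1,\dots,j-1\}$, and let $E_A$ say that $(o_1,\dots,o_{j-1},p)$ is legal on a ring of size $j$. A cheater in such a ring holds both links of $A$. It can play any strategy against $A$ and then output $p$. Hence $\mathrm{val}(A)\le U_j(p)+2\varepsilon$.

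Define $E_B$ in the same way for $B=\{j+1,\dots,N-1\}$, so that $\mathrm{val}(B)\le U_{N-j}(p)+2\varepsilon$. A legal output with $o_j=o_N=p$ satisfies both events. By Lemma 3.1 this has probability at most $U_j(p)U_{N-j}(p)+4\varepsilon$. Returning to distinct ids adds $\varepsilon$. ∎

**Theorem 3.3.** For every global edge-checkable problem and every $\rho$ there are $C,\varepsilon>0$ such that no algorithm is an $\varepsilon$-equilibrium with $(\alpha,\beta)$-knowledge when $\beta\ge C\alpha$.

*Proof.* Let $s=|\Sigma|$ and $\rho_0=\min_{x\in\Sigma}\rho(x)$. Set
$$\varepsilon=\frac1{32s^2},\qquad J=\Big\lceil\frac4{\varepsilon\rho_0^2}\Big\rceil,\qquad t=\lceil\log_2(1/\varepsilon)\rceil,\qquad C=J^t+s.$$
Suppose an $\varepsilon$-equilibrium exists. We may take $\beta=C\alpha$. Fix $p\in\Sigma$, and for integers $x\in[\alpha,\beta]$ let $m(x)=\max_{x\le n\le\beta}U_n(p)$.

Take a solvable $N\in[Jx,\beta]$. Let $X$ count the agents that both prefer $p$ and output $p$, so $\mathbb EX=N\rho(p)U_N(p)$.

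The clockwise distance between two such agents is the length of a closed walk through $p$. Since $p$ is not flexible, at most $N/2$ distances in $\{1,\dots,N\}$ are possible. At most $2x$ distances lie outside $[x,N-x]$, and Lemma 3.2 applies to the others. Therefore
$$N^2\rho(p)^2U_N(p)^2\le\mathbb EX^2\le N\Big(2x+\frac N2\,\rho(p)^2\big(m(x)^2+5\varepsilon\big)\Big).$$
By the choice of $J$, this gives $m(Jx)^2\le\frac12m(x)^2+3\varepsilon$. Iterating from $m(\alpha)\le1$,
$$m(J^t\alpha)^2\le2^{-t}+6\varepsilon\le7\varepsilon<\frac1{4s^2}.$$
So $U_N(p)<1/(2s)$ for every $p$ and every $N\in[J^t\alpha,\beta]$.

This interval contains a solvable $N$, because $H$ has a cycle of length at most $s$. In that ring, agent 1 outputs some value $p$ with probability at least $1/s$. If it prefers $p$, it can run the algorithm with a fresh preference drawn from $\rho$ and obtain utility at least $1/s$. Its gain exceeds $1/(2s)>\varepsilon$, a contradiction. ∎

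## 4 Algorithms

Call $(H,\rho)$ *degenerate* if all three of the following hold: $H$ is strongly connected, $H$ has a loop, and $\rho(*)=0$.

**Theorem 4.1.** For every local edge-checkable problem with $(H,\rho)$ not degenerate, there is a constant $\alpha_0$ and an equilibrium with $(\alpha_0,\infty)$-knowledge. It runs in $2n+1$ rounds.

This section gives the construction, and Appendix A gives the proofs. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $H$ and $\rho$.

### 4.1 Menus

Let $Q$ be the strongly connected component of a flexible value. Any two values of $Q$ are joined by walks of every sufficiently large length. Honest agents will output only values of $Q$, and a closed walk that meets $Q$ stays in $Q$. An agent preferring a value outside $Q$ can therefore never win, and we treat its preference as $*$.

Two values are *twins* if they have the same in-neighbors and the same out-neighbors in $Q$. Exchanging twins does not affect legality. We keep one representative of each class of twins and give it the total probability of the class. An agent that is assigned the representative of its preference outputs its true preference.

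After these reductions, $Q$ has no twins, and non-degeneracy gives
$$\rho(*)>0\quad\text{or}\quad Q\text{ has no loop}.\tag{1}$$

A *report* is an element of $Q\cup\{*\}$ of positive probability. Let $\Gamma(S)$ be the set of out-neighbors in $Q$ of a value or set $S$. Let $A_p$ be the set of in-neighbors of $p$ in $Q$. Call $p$ *easy* if $A_p=Q$.

A report $q$ is *free* at $S$ if $q\notin\Gamma(S)$. Let $\varphi(S)$ be the total probability of the reports that are free at $S$. By (1), $\varphi(S)>0$ for every singleton $S$.

**Definition 4.2.** The family $\mathcal M$ of *menus* is the smallest family of subsets of $Q$ such that:

- every singleton is a menu;
- if $S$ is a menu with $\varphi(S)>0$, then every two-element subset of $\Gamma(S)$ is a menu.

A *rule* $K$ assigns to each menu $S$ with $\varphi(S)>0$ a distribution $K(S,\cdot)$ on the menus contained in $\Gamma(S)$.

The menu $S_i$ lists the values that agent $i$ is prepared to output. If its report $q_i$ lies in $\Gamma(S_{i-1})$, then $S_i=\{q_i\}$. Otherwise the agent has nothing at stake, and $S_i$ is drawn from $K(S_{i-1},\cdot)$. When reports are drawn from $\rho$, the menus form a Markov chain.

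A sequence of menus is *resolved* by working backwards from its singletons. Given $x_i\in S_i$, take an in-neighbor $x_{i-1}\in S_{i-1}$ of $x_i$, using a fair bit if there are two. The result is a walk in $Q$.

We will also need to discourage false reports. For $p\in Q$, define
$$D_p=\{(a,b):\{a,b\}\in\mathcal M,\ a\in A_p,\ b\notin A_p\},\qquad r(p)=|\Gamma(p)|-|D_p|.$$
Put $D_*=\varnothing$ and $r(*)=0$.

**Lemma 4.3.** If $p\in Q$ is not easy, then $D_p\ne\varnothing$. If, in addition, $q\in Q\setminus\{p\}$ satisfies $D_p\subseteq D_q$ and $\Gamma(q)\subseteq\Gamma(p)$, then $r(q)<r(p)$.

### 4.2 A Tax on Size

Offering a two-element menu helps the next agent, but may hurt those after it. The following lemma cancels these side effects exactly.

**Lemma 4.4.** There are $\tau_0>0$ and rules $K_\tau$, for $0<\tau\le\tau_0$, whose chains have stationary distributions $\mu_\tau$ with the following properties.

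1. $\mu_\tau(S)=\Omega(\tau)$ for every menu $S$. Wherever the rule is defined, $K_\tau(S,\{y\})=\Omega(1)$ for all $y\in\Gamma(S)$.
2. $K_\tau$ is Lipschitz in $\tau$, and is rational when $\tau$ is rational.
3. For every $p\in Q$ that is not easy, there are $b_p,c_p>0$ such that
$$w_p(\tau):=\mu_\tau\{S:p\in\Gamma(S)\}=b_p+c_p\tau .$$

A *seed* consists of an independent uniform number in $[0,1)$ for each menu, and one fair bit. The report and seed of agent $i$ determine a map $g_i^\tau:\mathcal M\to\mathcal M$ that sends $S_{i-1}$ to $S_i$. The map samples $K_\tau(S,\cdot)$ by inverting its distribution function, in a fixed order, at the number belonging to $S$. The bit is used to resolve $x_{i-1}$.

By the Lipschitz property,
$$\Pr[g_i^\tau\ne g_i^{\tau'}]=O(|\tau-\tau'|).\tag{2}$$
A *reset* is a block of consecutive maps whose composition sends all menus to the same singleton.

**Lemma 4.5.** There is $\lambda<1$ such that, uniformly in $\tau$, a sequence of $m$ maps with independent reports from $\rho$ and independent seeds contains a reset with probability $1-O(\lambda^m)$.

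### 4.3 The Algorithm

All messages travel clockwise. An agent aborts on a missing, malformed or unexpected message. Seeds are added coordinatewise, modulo 1 for the numbers and modulo 2 for the bit.

**Algorithm 1.**

1. *Wake-Up.* Send your id in round 1. Keep forwarding the id received in the previous round until your own returns, in some round $N$. Abort if another id has repeated or if $N<\alpha_0$. In round $N+1$, send the resulting cyclic list, and abort unless you receive the same list. Number the list $0,\dots,N-1$, starting from the smallest id.
2. *Publish.* Agent $i$ forms the record $(q_i,\ell_i,R_i,R_i')$. Here $q_i$ is its preference, $\ell_i\in\mathbb Z_N$ is uniform, and $R_i,R_i'$ are fresh seeds. Send your record in round $N+2$, and forward records until round $2N$. In round $2N+1$, send the table of all records, and abort unless you receive the same table.
3. *Parameters.* The leader is $\ell=\sum_i\ell_i\bmod N$. The seed of agent $i$ is $R_i+R_{i-1}'$. Set
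$$\tau=\frac1N+\frac{r(q_\ell)}{N^4}.$$
4. *Assignment.* If some block of at most $N$ cyclically consecutive maps $g_i^\tau$ is a reset, there is a unique cyclic sequence with $S_i=g_i^\tau(S_{i-1})$. Resolve it to obtain values $x_i$.
5. *Fallback.* If there is no reset, consider the closed walks $(x_i)$ of length $N$ in $Q$ with $x_i=q_i$ whenever $q_i$ is easy. Take one that maximizes $|\{i:x_i=q_i\}|$. Break ties lexicographically, starting at the leader.
6. Agent $i$ outputs $x_i$.

For a given $N$, only finitely many rational values of $\tau$ matter. Seeds can therefore be drawn from a finite grid without changing any probability, so all messages are finite.

## 5 How Wide Can the Range Be?

Theorems 3.3 and 4.1 combine into our main result.

**Theorem 5.1 (Dichotomy).** Consider an edge-checkable problem on oriented rings with $(H,\rho)$ not degenerate. For example, it suffices that the problem has no constant solution, or that $\rho(*)>0$. The following are equivalent:

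1. For some $\alpha$, there is an equilibrium with $(\alpha,\infty)$-knowledge.
2. For every $C\ge1$ and $\varepsilon>0$, there is an $\varepsilon$-equilibrium with $(\alpha,C\alpha)$-knowledge for some $\alpha$.
3. The problem can be solved in $O(\log^*n)$ rounds in the LOCAL model.

These conditions can be decided in time polynomial in the size of $H$.

*Proof.* Condition 1 implies condition 2 by definition. Condition 2 implies condition 3 by Theorem 3.3. Condition 3 implies condition 1 by Theorem 4.1. ∎

The remaining theorems are proved in Appendix B.

**Global problems.** The linear range in Theorem 3.3 has the right order for every strongly connected constraint graph.

**Theorem 5.2.** For every global edge-checkable problem with $H$ strongly connected, and every $\rho$, there is $\alpha_0$ such that an equilibrium with $(\alpha,\beta)$-knowledge exists whenever $\alpha\ge\alpha_0$ and $\beta\le2\alpha-3$.

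**Small rings.** The lower bound $\alpha_0$ in Theorem 4.1 cannot be removed, or replaced by an absolute constant.

**Theorem 5.3.** For every $k\ge10$ there are a local edge-checkable problem without a constant solution and a distribution $\rho$ that admit no equilibrium with $(k,\infty)$-knowledge.

**Wider constraints.** A constraint on three consecutive agents ties the two neighbors of a cheater to each other. This can make duplication costly even in a global problem.

**Theorem 5.4.** There is a problem with 32 values and constraints on three consecutive agents, solvable exactly on even rings, that needs $\Omega(n)$ rounds in the LOCAL model. For uniform preferences, it has an equilibrium with no knowledge of $n$.

## 6 Discussion

For non-degenerate edge-checkable problems on large oriented rings, an upper bound on $n$ is needed exactly when the problem is global. There is also a gap: such a problem either tolerates an unbounded range or requires $n$ to be known within a constant factor. Several questions remain.

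1. Does Theorem 4.1 hold in the degenerate case? A constant solution need not be an equilibrium, since an agent may be able to switch to its preferred value.
2. What is the classification for wider constraints? Rewriting a problem in edge-checkable form preserves its LOCAL complexity. By Theorems 3.3 and 5.4, it need not preserve the existence of an equilibrium.
3. What is the exact range for a global problem? We did not optimize $C$, and Theorem 5.2 assumes strong connectivity.
4. Which problems have an equilibrium when $\rho$ is unknown, or when a cheater knows the preferences of the others?
5. Is there a similar criterion for general 2-connected graphs?

## References

[1] I. Abraham, D. Dolev, J. Y. Halpern. Distributed protocols for leader election: A game-theoretic perspective. DISC 2013.

[2] Y. Afek, Y. Ginzberg, S. Landau Feibish, M. Sulamy. Distributed computing building blocks for rational agents. PODC 2014.

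[3] Y. Afek, Y. Mansour, S. Rafaeli, M. Sulamy. The role of a-priori information in networks of rational agents. arXiv:1910.02239.

[4] Y. Afek, S. Rafaeli, M. Sulamy. Cheating by duplication: Equilibrium requires global knowledge. arXiv:1711.04728. Conference version in DISC 2018, under the title of [3].

[5] D. Bank, M. Sulamy, E. Waserman. Reaching distributed equilibrium with limited ID space. arXiv:1804.06197.

[6] S. Brandt et al. LCL problems on grids. PODC 2017.

[7] Y.-J. Chang, J. Studený, J. Suomela. Distributed graph problems through an automata-theoretic lens. arXiv:2002.07659.

[8] S. Collet, P. Fraigniaud, P. Penna. Local distributed algorithms for selfish agents. arXiv:1607.03677.

[9] D. Dolev, C. Dwork, M. Naor. Nonmalleable cryptography. SIAM J. Comput. 30(2), 2000.

[10] J. R. Douceur. The Sybil attack. IPTPS 2002.

[11] O. Goldreich. *Modern Cryptography, Probabilistic Proofs and Pseudorandomness*, Appendix C.1. Springer, 1999.

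[12] J. Hirvonen, S. Ranjbaran. Designing local distributed mechanisms. arXiv:2411.06788.

[13] M. Naor, L. Stockmeyer. What can be computed locally? SIAM J. Comput. 24(6), 1995.

[14] K. Nissim, R. Smorodinsky, M. Tennenholtz. Approximately optimal mechanism design via differential privacy. ITCS 2012.

[15] J. G. Propp, D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures & Algorithms 9, 1996.

[16] N. Salevemula, S. Pai. Distributed MIS algorithms for rational agents using games. arXiv:2511.16533.

## Appendix A: Algorithms

### A.1 Proof of Lemma 4.3

We first show that a function $V$ on $Q$ that is constant on every menu is constant. By (1), every pair inside a set $\Gamma(x)$ is a menu. So $V$ is constant on each $\Gamma(x)$.

Suppose $V$ is not constant. Take walks $a_0,\dots,a_j$ and $b_0,\dots,b_j$ with $a_0=b_0$ and $V(a_j)\ne V(b_j)$. The set $\{a_0,b_0\}$ is a menu, and $\{a_j,b_j\}$ is not. Hence, for some $i$, the set $\{a_i,b_i\}$ is a menu and $\{a_{i+1},b_{i+1}\}$ is not.

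This forces $\varphi(\{a_i,b_i\})=0$. In other words, $\rho(*)=0$ and $\Gamma(a_i)\cup\Gamma(b_i)=Q$. By (1) there are no loops, so $a_i\in\Gamma(b_i)$ and $b_i\in\Gamma(a_i)$. Thus $V$ equals $V(a_i)$ on $\Gamma(b_i)$ and equals $V(b_i)$ on $\Gamma(a_i)$. These two numbers agree, since $\{a_i,b_i\}$ is a menu. So $V$ is constant, a contradiction.

If $p$ is not easy, the indicator $1_{A_p}$ is not constant. Hence $D_p\ne\varnothing$.

The two inclusions in the lemma give $r(q)\le r(p)$, with equality only if $D_p=D_q$ and $\Gamma(p)=\Gamma(q)$. In that case $1_{A_p}-1_{A_q}$ is constant on every menu, and hence constant. It vanishes at $a$ for any $(a,b)\in D_p$. So $A_p=A_q$, and $p$ and $q$ are twins, which is excluded. ∎

### A.2 Proof of Lemma 4.4

The chain of a rule $K$ has transition probabilities $W(S,T)+\varphi(S)K(S,T)$. Here $W(S,\{q\})=\rho(q)$ for $q\in\Gamma(S)$, and $W$ is zero elsewhere.

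The *flow* of a stationary sequence of menus is the joint law of two consecutive terms. Its row sums equal its column sums. We combine three flows.

- $F_0$ is the flow of the chain on singletons whose rule picks a uniform singleton in $\Gamma(S)$. This chain is irreducible, so its stationary law $\pi$ is positive on all singletons.
- $F$ is the flow of the chain whose rule picks a uniform menu in $\Gamma(S)$. Every menu leads to a singleton, the singletons communicate, and every menu is reachable from a singleton. So its stationary law $\nu$ is positive on $\mathcal M$.
- Take a stationary run $(S_i)_{i\in\mathbb Z}$ of the second chain, and resolve it to a stationary walk $(x_i)$. Then $F'$ is the flow of the sequence $(\{x_i\})$, and $\nu'$ is its marginal.

All three flows are rational, since stationary and absorption probabilities of finite rational chains are rational. All are supported on pairs $(S,T)$ with $T\subseteq\Gamma(S)$. Define
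$$F_\tau=F_0+\tau(F-F'),\qquad\mu_\tau=\pi+\tau(\nu-\nu').$$
The row sums and the column sums of $F_\tau$ both equal $\mu_\tau$. For small $\tau$, $\mu_\tau$ is bounded away from zero on singletons. On two-element menus it equals $\tau\nu$.

Put $P_\tau(S,T)=F_\tau(S,T)/\mu_\tau(S)$. The rows of $P_\tau$ sum to 1, and $\mu_\tau P_\tau=\mu_\tau$. We check that $P_\tau$ is the chain of a rule.

If $|S|=2$, the row $P_\tau(S,\cdot)$ is exactly the row of the second chain. If $|S|=1$, then $\varphi(S)>0$, and we set
$$K_\tau(S,T)=\frac{P_\tau(S,T)-W(S,T)}{\varphi(S)}.$$
These numbers sum to 1. For $|T|=2$ they are nonnegative, because $F_\tau(S,T)=\tau F(S,T)$ and $W(S,T)=0$. For a singleton $T\subseteq\Gamma(S)$ they tend to $1/|\Gamma(S)|$ as $\tau\to0$. They are rational functions of $\tau$ with no pole at 0. Properties 1 and 2 follow for small $\tau_0$.

Finally, $p\in\Gamma(S)$ holds exactly when $S$ meets $A_p$. Since $x_0\in S_0$, we get $w_p(\tau)=b_p+c_p\tau$, where
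$$b_p=\sum_{a\in A_p}\pi(\{a\})>0,\qquad c_p=\Pr[S_0\cap A_p\ne\varnothing,\ x_0\notin A_p].$$
If $p$ is not easy, take $(a,b)\in D_p$ and $y\in\Gamma(b)$. With positive probability $S_0=\{a,b\}$, $S_1=\{y\}$ and $x_0=b$. Hence $c_p>0$. ∎

### A.3 Proof of Lemma 4.5

A *simple* map is specified by a report together with a singleton in $\Gamma(S)$ for each menu $S$ at which that report is free. It sends all menus to singletons. By Lemma 4.4, each simple map occurs with probability $\Omega(1)$, uniformly in $\tau$.

Any two singletons $\{a\}$ and $\{b\}$ can be merged by simple maps. Take walks of equal length from $a$ and $b$ to a common value. If some $y$ lies in $\Gamma(a)\cap\Gamma(b)$, the report $y$ merges the two singletons. Otherwise, let $a'$ and $b'$ be the next values on the walks. The report $a'$ sends $\{a\}$ to $\{a'\}$. It is free at $\{b\}$, which can therefore be sent to $\{b'\}$. Continuing in this way merges the two singletons by the end of the walks.

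Apply one simple map, and then merge the singletons in its image two at a time. This gives a fixed sequence of simple maps that is a reset. Disjoint blocks of that length equal this sequence independently, each with probability $\Omega(1)$. ∎

### A.4 What a Cheater Can Change

Fix the ids and a cheater $v$. By averaging, it suffices to consider deterministic strategies. Call an execution *complete* if every honest agent outputs a value. The cheater earns nothing in any other execution.

**Lemma A.1.** There are a cyclic list $\mathcal L$ and a record $R^*$, neither depending on the preferences or random choices of the honest agents, such that in every complete execution:

1. all honest agents hold the list $\mathcal L$ and the same table;
2. they appear there consecutively, in their true order and with their true records;
3. the record preceding that of $v+1$ is $R^*$.

*Proof.* Let $N$ be the first round in which the id of some honest agent returns to it, and let $\mathcal L$ be that agent's list. If there is no such round, no execution is complete. No honest message before round $N+2$ depends on a preference or a random choice. So $\mathcal L$ is fixed, and so is the message $R^*$ that $v$ sends in round $N+2$.

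The honest agents form a path, and each compares its list and table with those of its predecessor. This gives item 1. Each honest agent enters its own record correctly. Each one other than $v+1$ receives the true id of its predecessor in round 1. This gives item 2. Agent $v+1$ enters $R^*$ for its predecessor in the list, which gives item 3. ∎

In particular, $N=|\mathcal L|\ge n-1$.

### A.5 Proof of Theorem 4.1

We take $\alpha_0$ large enough for the finitely many requirements below. In particular, every $\tau$ in step 3 lies in $(0,\tau_0]$, and $Q$ has closed walks of all lengths $N\ge\alpha_0$.

The fallback is well defined. If no report is easy, any closed walk of length $N$ qualifies. If some report is easy, assign each easy report to its agent and a fixed easy value to all other agents. So honest executions are always legal.

The assignment has two further properties.

- **(E)** An easy report is always assigned to its agent.
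- **(S)** If $x_{i-1}\to q_i\to x_{i+1}$, then $x_i=q_i$.

In step 4 both hold because $q_i\in\Gamma(S_{i-1})$ implies $S_i=\{q_i\}$. In step 5, (E) is imposed and (S) follows from maximality.

Agents that are indifferent or prefer an easy value already have utility 1. Agents that prefer a value outside $Q$ cannot win. So let the cheater $v$ prefer a value $p\in Q$ that is not easy. It wins only if $x_{v-1}\in A_p$ and $x_{v+1}\in\Gamma(p)$.

**The menu offered to $v$.** Suppose $N\ge n$. The maps of the $n-2$ agents $v+2,\dots,v-1$ are determined by $\tau$ and by honest records. For fixed $\tau$ they are independent, with reports drawn from $\rho$ and uniform seeds. Apply them in order to an independent sample of $\mu_\tau$, and call the result $S^\tau$. Then $S^\tau$ has law $\mu_\tau$. If these maps contain a reset and the algorithm uses $\tau$, then step 4 applies and $S_{v-1}=S^\tau$.

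The cheater may influence $\tau$. However, $\tau$ has only $O(1)$ possible values, all within $O(N^{-4})$ of $1/N$. By (2) and Lemma 4.5, outside an event of probability $O(n^{-3})$, these $n-2$ maps contain a reset and agree, for every possible $\tau$, with those for $1/N$. Then $S_{v-1}=S^{1/N}$ in a complete execution.

When step 4 applies, a cheater wins only if $p\in\Gamma(S_{v-1})$, and an honest agent wins whenever this holds. Consequently
$$u_{\rm honest}\ge w_p(1/n)-O(n^{-3}),\qquad u_{\rm cheat}\le w_p(1/N)+O(n^{-3}).\tag{3}$$

**Case 1: $N>n$.** By (3) and Lemma 4.4,
$$u_{\rm honest}-u_{\rm cheat}\ge\frac{c_p}{n(n+1)}-O(n^{-3})>0.$$

**Case 2: $N=n-1$.** By Lemma A.1, $R^*$ must be the true record of $v-1$. That record contains a uniform element of $\mathbb Z_N$. So $u_{\rm cheat}\le1/(n-1)$, whereas $u_{\rm honest}\ge b_p-O(n^{-3})$.

**Case 3: $N=n$.** The cheater has one entry in the table, the fixed record $R^*$. Let $q$ be the report in it. The leader and all $n$ seeds are uniform, and are independent of each other and of the honest reports. Indeed, the seed of each $i\ne v$ contains its own honest summand $R_i$, and the seed of $v$ contains $R'_{v-1}$.

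Steps 4 and 5 commute with rotations, given the leader. So the law of the assignment depends on the strategy only through $q$, and in particular not on the id used. If $q=p$, then by (S) the cheater wins only when it is assigned $p$, and it gains nothing. For $q\ne p$ there are three possibilities.

*(a) Some $(a,b)$ lies in $D_p\setminus D_q$.* With probability $\Omega(1/n)$ we have $S^{1/n}=\{a,b\}$. Since $(a,b)\notin D_q$, either $b\to q$, or $q$ is free at $\{a,b\}$. In both cases, with probability $\Omega(1)$ over the seed of $v$, the map $g_v^{1/n}$ sends $\{a,b\}$ to a singleton in $\Gamma(b)$ and the resolution selects $b$.

Apart from the exceptional event above, enlarged by (2) to cover $g_v$, we then have $x_{v-1}=b\notin A_p$. The cheater loses although $p\in\Gamma(S^{1/n})$. Hence
$$u_{\rm cheat}\le w_p(1/n)-\Omega(1/n)+O(n^{-3})<u_{\rm honest}.$$

*(b) $D_p\subseteq D_q$, and some $y$ lies in $\Gamma(q)\setminus\Gamma(p)$.* Since $D_p\ne\varnothing$, there is $a\in A_p\cap A_q$. With probability $\Omega(1/n)$ we have $S^{1/n}=\{a\}$ and $q_{v+1}=y$. Outside the exceptional event, this gives $S_v=\{q\}$ and $x_{v+1}=y\notin\Gamma(p)$. Again the cheater loses although $p\in\Gamma(S^{1/n})$, and the bound in (a) applies.

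*(c) $D_p\subseteq D_q$ and $\Gamma(q)\subseteq\Gamma(p)$.* By Lemma 4.3, $r(q)\le r(p)-1$. Compare the reports $p$ and $q$ using the same leader, seeds and honest reports. Except with probability $O(\lambda^n)$, the maps of $v+2,\dots,v-1$ contain a reset for every possible $\tau$. This event is independent of the leader.

If the leader is not $v$, both runs use the same $\tau$. Given the resets, they offer $v$ the same menu, so the honest agent wins whenever the cheater does.

With probability $1/n$ the leader is $v$. Up to $O(\lambda^n)$, the honest agent then earns $w_p(1/n+r(p)/n^4)$, and the cheater earns at most $w_p(1/n+r(q)/n^4)$. Therefore
$$u_{\rm honest}-u_{\rm cheat}\ge c_pn^{-5}-O(\lambda^n)>0 .$$

In no case does cheating pay. ∎

## Appendix B: How Wide Can the Range Be?

### B.1 Proof of Theorem 5.2

Let $d\ge2$ be the period of $H$. Take $Q=\Sigma$ and merge twins. The values split into classes $Q_j$, for $j\in\mathbb Z_d$, with all arcs leading from $Q_j$ to $Q_{j+1}$. Any two values in one class are the ends of equally long walks from a common value, and the starts of equally long walks to a common value. Now call $p$ *easy* if $A_p$ is a whole class.

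**The lemmas.** Every menu lies within one class and has $\varphi>0$. So every pair within a class is a menu. If $A_p\subseteq Q_j$, then $D_p=A_p\times(Q_j\setminus A_p)$. For $p$ not easy, this set is non-empty and determines $A_p$, which gives Lemma 4.3.

The proof of Lemma 4.4 does not use aperiodicity, and $\mu_\tau$ gives each class mass $1/d$. The proof of Lemma 4.5 applies to compositions restricted to the menus of any one class.

**The algorithm.** In step 1, also abort unless $d\mid N$ and $\alpha\le N\le\beta$. After step 2, toss a coin $z\in\mathbb Z_d$ as follows. Let $h=\lfloor N/2\rfloor+1$. Each agent $i$ draws a uniform $z_i\in\mathbb Z_d$, which is forwarded exactly $h-1$ hops clockwise. All the $z_i$ are then published as in step 2. An agent aborts if the new table contradicts a value that it holds. Set $z=\sum_iz_i$.

Steps 4 and 5 now consider, for agent $i$, only menus and values in $Q_{z+i}$. The fallback must satisfy those easy reports that lie in their agent's class. If there are none, a suitable closed walk exists for all large $N$ divisible by $d$. Otherwise, start at one such agent and go around the ring. Take the report at each such agent, and any out-neighbor elsewhere. The walk closes because the starting value is easy.

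**The coin is fair.** Since $N\le2\alpha-3\le2n-3$, we have $h\le n-1$. So $z_{v+1}$ visits only honest agents during the first $h-1$ rounds of the toss.

The list has $N-n+1<h$ entries that are not honest. By the end of those rounds, therefore, some honest agent holds a value for every $z_i$. The values held for $i\ne v+1$ are independent of $z_{v+1}$. The resulting sum is uniform and independent of the table from step 2. The cheater can only let this sum stand or cause an abort.

**Equilibrium.** An honest agent with an easy preference wins exactly when that preference lies in its class, which has probability $1/d$. A cheater needs $x_{v-1}\in A_p$, which has probability at most $1/d$.

For the other preferences, Appendix A.5 applies with one change. In the definition of $S^\tau$, sample the initial menu from $\mu_\tau$ conditioned on the class of $v+1$. That class is uniform and independent of the records. So $S^\tau$ still has law $\mu_\tau$, and all the estimates hold as before. ∎

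### B.2 Proof of Theorem 5.3

Take the values $0,\dots,k$, with arcs $i\to i+1$ for $i<k$, and arcs $k-1\to0$ and $k\to0$. The cycles have lengths $k$ and $k+1$, so the problem is local and has no loop. Let $\rho(0)=1/2$, and spread the remaining probability evenly over the other values.

Suppose an equilibrium with $(k,\infty)$-knowledge exists. At most $n/k$ agents output 0, so $U_n(0)\le2/k$ for all $n\ge k$.

In a ring of size $N=3k$, agent $N$ outputs 0 with probability at least $1/(k+1)$. When it does, agent $k$ or agent $k+1$ also outputs 0. Lemma 3.2, applied with $j=k$ and $j=k+1$, gives
$$\frac1{k+1}\le\frac8{k^2}+10\varepsilon\qquad\text{for every }\varepsilon>0 .$$
This is false for $k\ge10$. ∎

### B.3 Proof of Theorem 5.4

Agent $i$ outputs five bits $(c_i,x_i,y_i,x_i',y_i')$, subject to
$$c_i\ne c_{i+1},\qquad x_{i+1}'=x_{i-1},\qquad y_{i-1}'=y_{i+1}.$$
The problem contains 2-coloring, so it needs $\Omega(n)$ rounds.

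The agents run Wake-Up, and abort unless $N$ is even and at least 4. They publish one random bit each, as in step 2 of Algorithm 1. The sum of these bits modulo 2 is $c_0$, which determines all the $c_i$. Each agent takes $x_i$ and $y_i$ from its own preference.

Then come $N$ successive slots of two rounds each. In slot $i$, agents $i-1$ and $i+1$ send $x_{i-1}$ and $y_{i+1}$ to agent $i$, which forwards each bit to the other side. The bits received are output as $x_{i+1}'$ and $y_{i-1}'$. The result is legal.

An honest agent $v$ wins when $c_v$, $x_{v-2}$ and $y_{v+2}$ match the corresponding bits of its preference. This has probability $1/8$. A cheater also needs the last two matches, which have probability $1/4$. By Lemma A.1, $N$ is fixed in advance, and $N=n-1$ is excluded by parity.

If $N=n$, the cheater's published bit is fixed in advance. So $c_{v-1}$ is uniform and independent of the preferences, and the cheater earns at most $1/8$.

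If $N>n$, the entry after $v-1$ in the list differs from the entry before $v+1$. The two neighbors of $v$ therefore perform their exchanges with $v$ in different slots. Legality on the actual ring requires $y_{v-1}'=y_{v+1}$ and $x_{v+1}'=x_{v-1}$.

In the earlier of the two slots, the cheater must thus deliver a bit that its other neighbor has not yet used. That bit is uniform. It is independent of everything the cheater has seen, and of $x_{v-2}$ and $y_{v+2}$. Again the cheater earns at most $\frac14\cdot\frac12=\frac18$. ∎
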